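# MINRES ON POSITIVE-DEFINITE SYSTEMS: A SHORT PROOF THAT THE SOLUTION NORMS INCREASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fong and Saunders proved that the norms $\|x_k\|$ increase monotonically when MINRES or the conjugate residual method (CR) is applied to a symmetric positive-definite system $Ax=b$, in exact arithmetic with $x_0=0$. We give a short proof from the least-squares definition of MINRES. Any two residuals have a nonnegative inner product, and each step $x_k-x_{k-1}$ is a nonnegative combination of residuals. The argument needs no recurrences, no induction, and no appeal to finite termination. The equivalence with CR and the monotonic decrease of the errors follow from the same formula for the step.

**Key words.** minimum residual method, conjugate residual method, MINRES, CR, Krylov subspace method, monotonicity, trust-region method

## 1. Introduction

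The minimum residual method (MINRES) [7] solves a symmetric system $Ax=b$ by minimizing $\|b-Ax\|$ over a growing sequence of Krylov subspaces. When $A$ is symmetric positive definite (spd), the conjugate residual method (CR) [9] produces the same iterates $x_k$. The main theorem of Fong and Saunders [2, Thm 2.3] states that $\|x_k\|$ then increases monotonically from $x_0=0$. Steihaug [8] had shown this for the conjugate gradient method (CG) [3]. The property matters in trust-region methods [1, 8], because iterates that leave a ball about the origin cannot return to it.

The proof in [2] works with the CR search directions $p_i$. It quotes two orthogonality relations from Luenberger [6] and establishes $p_i^TAp_j\ge0$ by an induction with three cases. It then runs CR to termination and expands each $p_i$ in the basis formed by all the vectors $Ap_j$, which gives $p_i^Tp_j\ge0$. Liu and Roosta [5] analyze the Lanczos and QR recurrences of MINRES instead. They extend the theorem to any symmetric $A$, up to the point where nonpositive curvature is detected.

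We show that both sets of recurrences can be bypassed. The normal equations for $x_k$ give an explicit formula for the step $x_k-x_{k-1}$ in terms of the residuals. They also show that $r_i^Tr_j\ge 0$ for all $i$ and $j$, and the theorem follows.

The ingredients have a history. The two identities in Theorem 2.1 are standard; the first, and the case $j=0$ of the second, are recorded in [5, Lemma 1]. Expanding search directions in residuals goes back to Hestenes and Stiefel [3] for CG, and monotonicity is deduced from nonnegative inner products of steps in [3, 8, 2]. The closest calculation we know is that of Lim and Roosta [4, proof of Lemma 2], who expand the CR direction $p_k$ in residuals to evaluate $b^Tp_k$. They also list the growth of $\|x_k\|$ among the known properties of CR, with a proof deferred to an appendix that we have not seen. Our contribution is the direct derivation in section 2.1, and we claim no priority for the individual identities.

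### 1.1. Notation

The matrix $A$ is real and $n\times n$, and it is spd except in section 4. Arithmetic is exact, and $x^*=A^{-1}b$. We write $\|v\|$ for the 2-norm and $\|v\|_A=(v^TAv)^{1/2}$ for the energy norm. The Krylov subspaces are $\mathcal K_0=\{0\}$ and $\mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$. For iterates $x_k\in\mathcal K_k$ we define

$$
r_k=b-Ax_k,\qquad \rho_k=r_k^TAr_k,\qquad d_k=x_k-x_{k-1},\qquad \delta_k=\|r_{k-1}\|^2-\|r_k\|^2 .
$$

Thus $x_0=0$, $r_k\in\mathcal K_{k+1}$, $d_k\in\mathcal K_k$, and $Ad_k=r_{k-1}-r_k$.

## 2. Residual minimization and solution norms

Section 2.1 contains the complete proof for MINRES, and section 2.2 transfers it to CR. Neither relies on a cited result.

### 2.1. MINRES

The MINRES iterates are defined by

$$
x_k=\arg\min_{x\in\mathcal K_k}\|b-Ax\|. \tag{2.1}
$$

The subspaces are nested, so $\delta_k\ge0$. The normal equations for (2.1) are

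$$
r_k^TAv=0\qquad\text{for all } v\in\mathcal K_k. \tag{2.2}
$$

**THEOREM 2.1.** *For symmetric $A$, the MINRES residuals satisfy*

(a) $r_j^TAr_k=0\quad(j<k)$,

(b) $r_j^Tr_k=\|r_k\|^2\ge 0\quad(j\le k)$.

*Proof.* For (a), take $v=r_j$ in (2.2). For (b), take $v=x_k-x_j$, so that $Av=r_j-r_k$. □

**THEOREM 2.2.** *If $A$ is spd and $r_{k-1}\ne0$, then $\rho_0,\dots,\rho_{k-1}$ are positive and*

$$
d_k=\delta_k\sum_{j=0}^{k-1}\frac{r_j}{\rho_j}\ne0. \tag{2.3}
$$

*Proof.* The residual norms do not increase, so $r_j\neq0$ and $\rho_j>0$ for all $j<k$. By Theorem 2.1(a), the $k$ vectors $r_0,\dots,r_{k-1}\in\mathcal K_k$ are $A$-orthogonal. Since $\dim\mathcal K_k\le k$, they form a basis of $\mathcal K_k$. The coefficient of $r_j$ in $d_k$ is therefore $r_j^TAd_k/\rho_j$, and Theorem 2.1(b) gives

$$
r_j^TAd_k=r_j^T(r_{k-1}-r_k)=\|r_{k-1}\|^2-\|r_k\|^2=\delta_k .
$$

If $d_k$ were zero, we would have $r_k=r_{k-1}$ and $\rho_{k-1}=r_{k-1}^TAr_k=0$, a contradiction. □

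The theorem of Fong and Saunders now follows, with strict inequality.

**THEOREM 2.3.** *If $A$ is spd, the MINRES iterates satisfy $\|x_k\|\ge\|x_{k-1}\|$ for every $k\ge1$. The inequality is strict unless $x_{k-1}=x^*$.*

*Proof.* If $r_{k-1}=0$, then $x_k=x_{k-1}=x^*$. Otherwise Theorem 2.2 applies to each of $d_1,\dots,d_k$, so both $d_k$ and $x_{k-1}=d_1+\dots+d_{k-1}$ are nonnegative combinations of residuals. Theorem 2.1(b) then gives $x_{k-1}^Td_k\ge0$, and

$$
\|x_k\|^2-\|x_{k-1}\|^2=2x_{k-1}^Td_k+\|d_k\|^2>0. \qquad\square
$$

### 2.2. CR

The theorem in [2] is also stated for CR. Its equivalence with MINRES is classical, and for completeness we recover it from (2.3). CR starts from $x_0=0$ and $p_0=r_0=b$. While $r_{k-1}\ne0$, it computes

$$
\alpha_k=\frac{\rho_{k-1}}{\|Ap_{k-1}\|^2},\qquad x_k=x_{k-1}+\alpha_kp_{k-1},\qquad p_k=r_k+\frac{\rho_k}{\rho_{k-1}}\,p_{k-1}, \tag{2.4}
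$$

with $r_k$ and $\rho_k$ as in section 1.1. (The implementation in [2, Table 2.1] updates $r_k$ and $Ap_k$ recursively.)

**THEOREM 2.4.** *If $A$ is spd, CR generates the MINRES iterates. Hence Theorem 2.3 holds for CR.*

*Proof.* The recurrences (2.4) determine their iterates uniquely, so it suffices to show that the MINRES iterates satisfy them. Define $p_k$ from the MINRES residuals by $p_0=r_0$ and the last equation in (2.4).

Suppose $r_{k-1}\ne0$. Unrolling that equation gives $p_{k-1}=\rho_{k-1}\sum_{j<k}r_j/\rho_j$. By (2.3), $d_k=\gamma p_{k-1}$ with $\gamma=\delta_k/\rho_{k-1}\neq0$. Theorem 2.1(b) gives

$$
\gamma^2\|Ap_{k-1}\|^2=\|r_{k-1}-r_k\|^2=\delta_k=\gamma\rho_{k-1},
$$

and so $\gamma=\alpha_k$. □

## 3. Forward and backward errors

The other monotonicity theorems in [2, Thms 2.4, 2.5, 3.1] also follow from (2.3). The nonzero residuals are linearly independent, so there is a first index $\ell\le n$ with $r_\ell=0$.

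**THEOREM 3.1.** *If $A$ is spd, each of these quantities is strictly decreasing for MINRES and CR over $k=0,\dots,\ell$:*

(a) *the errors $\|x^*-x_k\|$ and $\|x^*-x_k\|_A$;*

(b) *the backward error $\|r_k\|/(\alpha\|A\|_F\|x_k\|+\beta\|b\|)$, for $b\neq0$ and fixed tolerances $\alpha,\beta>0$.*

*Proof.* (a) Let $1\le k\le\ell$ and put $e_k=x^*-x_k=d_{k+1}+\dots+d_\ell$. By (2.3), both $e_k$ and $d_k$ are nonnegative combinations of residuals. Theorem 2.1 and $\rho_j\ge0$ give $e_k^Td_k\ge0$ and $e_k^TAd_k\ge0$. Since $d_k\ne0$, the vector $e_{k-1}=e_k+d_k$ is strictly longer than $e_k$ in both norms.

(b) The numerator does not increase and is positive for $k<\ell$. The denominator increases strictly by Theorem 2.3. □

## 4. Indefinite systems

The proof of Theorem 2.3 never looks beyond iteration $k$. It therefore also gives the extension due to Liu and Roosta [5]. This extension omits the condition $p_j^TAp_j>0$ assumed in [2, §4.2].

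**THEOREM 4.1.** *Let $A$ be symmetric, possibly indefinite or singular, and let each $x_j$ minimize $\|b-Ax\|$ over $\mathcal K_j$. If $\rho_0,\dots,\rho_{k-1}$ are positive, then $\|x_0\|<\|x_1\|<\dots<\|x_k\|$.*

*Proof.* Equation (2.2), Theorem 2.1, and the inequalities $\delta_i\ge0$ remain valid. Let $1\le i\le k$. If $v=\sum_{j<i}c_jr_j$, then $r_j^TAv=c_j\rho_j$ by Theorem 2.1(a). Because $\rho_j>0$, the vectors $r_0,\dots,r_{i-1}$ again form a basis of $\mathcal K_i$, in which $v$ has coefficients $r_j^TAv/\rho_j$. The remaining steps in the proofs of Theorems 2.2 and 2.3 apply unchanged and give $\|x_i\|>\|x_{i-1}\|$. □

The conclusion can fail as soon as the hypothesis does. For the example in [2, (4.2)],

$$
A=\begin{pmatrix}2&1&1\\1&0&1\\1&1&2\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\\1\end{pmatrix},
$$

we have $x_1=\frac27(0,1,1)^T$ and $x_2=\frac1{19}(2,3,5)^T$. Here $\rho_0=4$ and $\rho_1=-4/49$, and $\|x_2\|^2=2/19$ is smaller than $\|x_1\|^2=8/49$.

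## 5. Conclusions

On an spd system with $x_0=0$, the growth of $\|x_k\|$ comes from two substitutions in the normal equations (2.2). One shows that the nonzero residuals form an $A$-orthogonal basis. The other shows that each step has nonnegative coordinates in this basis, and that the basis vectors have nonnegative Euclidean inner products. Table 5.1 compares this argument with the original.

TABLE 5.1. *Two proofs that $\|x_k\|$ increases for MINRES on an spd system.*

| | Fong and Saunders [2] | Section 2.1 |
|---|---|---|
| Starting point | CR recurrences and equivalence with MINRES | definition (2.1) |
| Orthogonality relations | quoted from [6] | two substitutions in (2.2) |
| Induction | for $p_i^TAp_j\ge0$, in three cases | none |
| Basis used at step $k$ | $Ap_0,\dots,Ap_{\ell-1}$ | $r_0,\dots,r_{k-1}$ |
| Finite termination | used | not used |

## REFERENCES

[1] M.-A. Dahito and D. Orban, *The conjugate residual method in linesearch and trust-region methods*, SIAM J. Optim., 29 (2019), pp. 1988–2025.

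[2] D. C.-L. Fong and M. A. Saunders, *CG versus MINRES: An empirical comparison*, SQU Journal for Science, 17 (2012), pp. 44–62.

[3] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[4] A. Lim and F. Roosta, *Faithful-Newton framework: Bridging inner and outer solvers for enhanced optimization*, arXiv:2506.13154, version of August 2025.

[5] Y. Liu and F. Roosta, *MINRES: From negative curvature detection to monotonicity properties*, arXiv:2206.05732, version of June 2022.

[6] D. G. Luenberger, *The conjugate residual method for constrained minimization problems*, SIAM J. Numer. Anal., 7 (1970), pp. 390–398.

[7] C. C. Paige and M. A. Saunders, *Solution of sparse indefinite systems of linear equations*, SIAM J. Numer. Anal., 12 (1975), pp. 617–629.

[8] T. Steihaug, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal., 20 (1983), pp. 626–637.

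[9] E. Stiefel, *Relaxationsmethoden bester Strategie zur Lösung linearer Gleichungssysteme*, Comm. Math. Helv., 29 (1955), pp. 157–179.
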